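\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Ccal}{\mathcal C}
\newcommand{\Kcal}{\mathcal K}
\newcommand{\Tcal}{\mathcal T}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\begin{document}

\title{Universality of Basis Pursuit among Polynomial-Time Decoders with Applications to Structured Signal Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that $\ell_1$ minimization problems of polynomial size can recover signals from linear measurements as well as any polynomial-time algorithm. The algorithm may be greedy, algebraic, or discontinuous. From it we construct, in polynomial time, a sparse matrix with entries $0,\pm1$ such that basis pursuit with this matrix and the zero-padded measurement vector has a unique solution for every real measurement vector. The leading coordinates of the solution satisfy, simultaneously and with the same constants, all sign-symmetric polyhedral recovery guarantees of polynomial bit length that the algorithm satisfies. One more entry in the data vector removes the symmetry requirement. Thus the gaps in sample size and stability between $\ell_1$ minimization and efficient nonconvex methods disappear once the problem may use auxiliary variables and depend on the measurement matrix. The results are applied to stable recovery under general polyhedral models, to piecewise constant and tree-sparse signals, and to estimation from random data.
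\end{abstract}

%-------------------------------------------------------------
\section{Introduction}

A standard way to recover a vector $x\in\R^N$ from measurements $y=Ax\in\R^m$ is to minimize the $\ell_1$-norm, or another convex piecewise affine (PA) function, over the vectors that agree with $y$. Recovery succeeds when $x$ is the only minimizer. Dual certificates characterize this property for basis pursuit \cite{ZYC}, for polyhedral gauges \cite{Gilbert}, and, in the work of Mousavi and Shen \cite{MS}, for arbitrary convex PA functions under polyhedral constraints; see also \cite{ST}. These results decide whether a given problem recovers a given vector. The breadth of the class treated in \cite{MS} raises a further question: what can be recovered by the {\em best} problem of this class, if its size has to be polynomial?

The familiar members of the class are weaker than nonconvex algorithms. Basis pursuit recovers all $k$-sparse vectors only if $m$ is at least of order $k\log(N/k)$, although $2k$ measurements suffice for algebraic decoding \cite{FR}. Total variation minimization needs on the order of $\sqrt{kN}$ Gaussian measurements for signals with $k$ jumps \cite{CX}, whereas projected iterations need $O(k\log(eN/k))$ \cite{Blumensath}. Convex penalized least squares can be less accurate than message passing \cite{CM}. Such gaps are often attributed to convexity, and they motivate the search for optimal convex regularizers \cite{TGV}.

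We show that no gap remains if the problem is designed for the given matrix and may contain auxiliary variables. Moreover, neither general PA functions nor inequality constraints are needed for this. Let $\Delta$ be any polynomial-time decoder. Theorem~\ref{thm:main} constructs, in polynomial time, a matrix $D$ with entries $0,\pm1$ such that the ordinary basis pursuit problem
\begin{equation}\label{eqn:BP}
 \min_{w}\ \|w\|_1 \qquad\text{subject to}\qquad Dw=\begin{pmatrix}y\\0\end{pmatrix}
\end{equation}
has a unique solution for every $y\in\R^m$. The first $N$ coordinates of this solution inherit the sign-symmetric polyhedral guarantees of $\Delta$, such as exact recovery on a union of subspaces or an error bound under noise. The construction needs only a bound on the bit length of the guarantees, and not the guarantees themselves. The zeros in (\ref{eqn:BP}) cost no measurements. Since (\ref{eqn:BP}) can itself be solved in polynomial time, no stronger statement about its recovery power is possible.

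There are three difficulties. First, $D$ is fixed and the real vector $y$ enters linearly, whereas an algorithm reads the digits of its input. Second, the solution of (\ref{eqn:BP}) is continuous in $y$ and $\Delta$ usually is not, so $\Delta$ has to be replaced by a different map that is equally good. Third, the objective is even and there are no inequalities, so even $\|y\|_\infty$ cannot be computed. For the first difficulty we use the decomposition of Frank and Tardos \cite{FT}. A difficulty of the same kind was recently overcome for support functions of polytopes in \cite{VEF}, which is the closest earlier work. The second is resolved by an exact interpolation of the outputs of $\Delta$, and the third by a majority vote among linear reference signals. Section~\ref{subsect:comparison} and Remark~\ref{remark:linfty} give detailed comparisons.

Section~\ref{sect:prelim} defines recovery guarantees and proves two basic lemmas. Section~\ref{sect:PA} matches a decoder by the minimizer of a convex PA function, and Section~\ref{sect:BP} turns this function into the problem (\ref{eqn:BP}). Applications follow in Section~\ref{sect:applications}, and Section~\ref{sect:conclusion} states the limitations of the results.

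{\it Notation}. The {\em height} of an integer vector is its $\ell_\infty$-norm. Rational numbers are encoded in binary. We write $\cone$ for the conic hull and $f'(z;d)$ for the directional derivative of $f$ at $z$ along $d$. A {\em lexicographic minimizer} of $(f_1,\ldots,f_J)$ minimizes $f_1$, minimizes $f_2$ among the minimizers of $f_1$, and so on. Standard facts on polyhedra, encoding lengths, and continued fractions can be found in \cite{Schrijver}.

%-------------------------------------------------------------
\section{Preliminary: Recovery Guarantees and Lexicographic Minimizers}\label{sect:prelim}

A {\em decoder} is a map $\Delta:\Q^m\to\Q^N$. It is a {\em polynomial-time decoder of size $s$}, where $s\ge m+N$, if a fixed deterministic Turing machine computes $\Delta(y)$ in polynomial time from $y$ and a stored string of length $s$. The string holds the measurement matrix and any precomputed data. The polynomial bounds below may depend on the machine.

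A {\em guarantee of height $h\ge1$} is a pair $(\Kcal,\Tcal)$ of the following form. The cone of scenarios is
\[
 \Kcal=\cone\{(\gamma_j,\xi_j)\,|\,j=1,\ldots,J\}\subseteq\R^m\times\R^d,
\]
where each $\gamma_j\in\Z^m$ has height at most $h$. The numbers $J,d$ and the vectors $\xi_j\in\R^d$ are arbitrary. The target $\Tcal\subseteq\R^m\times\R^d\times\R^N$ is any closed convex cone. A map $\Phi$, defined on $\Q^m$ or on $\R^m$, {\em meets} the guarantee if
\[
 (y,\xi)\in\Kcal \quad\Longrightarrow\quad \big(y,\xi,\Phi(y)\big)\in\Tcal
\]
for every $y$ in its domain. The {\em reflection} of $(\Kcal,\Tcal)$ is $(-\Kcal,-\Tcal)$.

The vector $\xi$ collects the hidden quantities. For an integer matrix $A$ and integer vectors $v_j$, exact recovery on $\cone\{v_j\}$ is the guarantee with $\Kcal=\cone\{(Av_j,v_j)\}$ and $\Tcal=\{(y,\xi,\hat x)\,|\,\hat x=\xi\}$. Recovery on a union of cones is a family of guarantees, which may be exponentially large. Error bounds are treated in Section~\ref{subsect:stable}.

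For an integer $H\ge1$, define the {\em cell} of $y\in\R^m$ as
\[
 \Ccal_H(y):=\big\{u\in\R^m \,\big|\, a^Tu\ge0 \text{ for all } a\in\Z^m \text{ with } \|a\|_\infty\le H \text{ and } a^Ty\ge0\big\}.
\]
Note that $\Ccal_H(-y)=-\Ccal_H(y)$ and $\Ccal_H(0)=\{0\}$. We say that $\Phi:\R^m\to\R^N$ {\em $H$-interpolates} $\Delta$ if for every $y\in\R^m$ there is a finite sum
\begin{equation}\label{eqn:interp}
 \big(y,\Phi(y)\big)=\sum_i\tau_i\,\big(u_i,\Delta(u_i)\big),\qquad \tau_i>0,\quad 0\ne u_i\in\Q^m\cap\Ccal_H(y).
\end{equation}
For $y=0$ the sum is empty and $\Phi(0)=0$. The next lemma shows that this single property transfers all guarantees.

\begin{lemma}\label{lem:transfer}
Let $H\ge m!\,h^m$, and let $\Phi$ $H$-interpolate $\Delta$. Then $\Phi$ meets every guarantee of height $h$ that $\Delta$ meets.
\end{lemma}

\begin{proof}
Let $(y,\xi)\in\Kcal$. If $y=0$, then $(0,t\xi,\Delta(0))\in\Tcal$ for all $t>0$. Dividing by $t$ and letting $t\to\infty$ gives $(0,\xi,0)\in\Tcal$, as required.

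Suppose $y\ne0$, and take $\tau_i,u_i$ from (\ref{eqn:interp}). Let $\Gamma$ and $\Xi$ have the columns $\gamma_j$ and $\xi_j$, and write $(y,\xi)=(\Gamma\lambda,\Xi\lambda)$ with $\lambda\ge0$. We claim that
\begin{equation}\label{eqn:lift}
 \lambda=\sum_i\tau_i\lambda^i\qquad\text{for some }\lambda^i\ge0\text{ with }\Gamma\lambda^i=u_i.
\end{equation}
First let $\lambda$ be a vertex of $\mathcal P:=\{\lambda\ge0\,|\,\Gamma\lambda=y\}$. The columns of $\Gamma$ indexed by its support are linearly independent. Complete them by unit vectors to an invertible matrix. The rows of the adjugate have height at most $H$, so the cone generated by these columns is described by homogeneous inequalities of height at most $H$. This cone contains $y$, and hence every $u_i$. Thus $u_i=\Gamma\lambda^i$ for some $\lambda^i\ge0$ supported in the support of $\lambda$, and linear independence gives (\ref{eqn:lift}). The set of $\lambda$ satisfying (\ref{eqn:lift}) is convex. It is also closed under adding any $\lambda^0\ge0$ with $\Gamma\lambda^0=0$, since $\lambda^0/\tau_1$ can be added to $\lambda^1$. Hence it contains all of $\mathcal P$, which proves the claim.

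Now $(u_i,\Xi\lambda^i)\in\Kcal$ and $u_i$ is rational, so $(u_i,\Xi\lambda^i,\Delta(u_i))\in\Tcal$. Multiplying by $\tau_i$ and summing gives $(y,\xi,\Phi(y))\in\Tcal$.
\end{proof}

Uniqueness will always come from the following form of the standard passage from priorities to weights. Its proof uses the directional derivative criterion that underlies \cite[Theorem 3.1]{MS}. What matters here is that the weights do not depend on the real data $b_i$.

\begin{lemma}\label{lem:lex}
Let $f_i(z)=c_i^Tz+\|b_i+F_iz\|_1$, $i=1,\ldots,J$, be functions on $\R^n$ with integer $c_i$ and $F_i$. From the $c_i$ and $F_i$, one can compute in polynomial time an integer $K_0$ with the following property. For all real $b_i$ and all $K\ge K_0$, if $z^*$ is the unique lexicographic minimizer of $(f_1,\ldots,f_J)$, then it is the unique minimizer of $\sum_iK^{J-i}f_i$.
\end{lemma}

\begin{proof}
Let $\eta\ge1$ bound the absolute values of the entries of the $F_i$. The coordinate hyperplanes and the hyperplanes orthogonal to the nonzero rows of the $F_i$ divide $\R^n$ into pointed cones. By Cramer's rule, these cones are generated by nonzero integer vectors of height at most $n!\,\eta^n$. Each $f_i'(z^*;\cdot)$ is linear on each cone. Its value at a generator $d$ is an integer, and its absolute value is at most a number $\Lambda$ that is computable in polynomial time from the $c_i$ and $F_i$.

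For small $t>0$ we have $f_i(z^*+td)=f_i(z^*)+tf_i'(z^*;d)$. By the hypothesis on $z^*$, the numbers $f_i'(z^*;d)$ are not all zero, and the first nonzero one, say the $j$th, is positive. For $K\ge K_0:=\Lambda+2$ we obtain
\[
 \sum_iK^{J-i}f_i'(z^*;d)\ \ge\ K^{J-j}-\Lambda\,\frac{K^{J-j}-1}{K-1}\ \ge\ 1 .
\]
By linearity on each cone, the convex function $\sum_iK^{J-i}f_i$ has a positive derivative at $z^*$ in every nonzero direction.
\end{proof}

%-------------------------------------------------------------
\section{Interpolation of a Decoder by the Unique Minimizer of a Convex PA Function}\label{sect:PA}

Throughout this section, $\Delta$ is a polynomial-time decoder of size $s$, and ``polynomial'' means polynomial in $s$ and $\log H$. We set
\[
 M:=mH+2,\qquad \bar q:=2^{m^2}(2M)^m,\qquad p:=\lceil\log_2(4M\bar q)\rceil .
\]

\subsection{Decomposition of a Real Vector}

The first lemma is a rescaled form of the Frank--Tardos decomposition \cite{FT}. We include the proof because we also need it for sequences that stop early.

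\begin{lemma}\label{lem:FT}
Let $w_1=y$ and $t_i:=\|w_i\|_\infty$. Suppose that for $i=1,\ldots,I$ we have $t_i>0$, an integer $q_i\in[1,\bar q]$, and $v_i\in\Z^m$ such that
\begin{equation}\label{eqn:FT}
 \|q_iw_i-t_iv_i\|_\infty\le t_i/M,\qquad w_{i+1}=M(q_iw_i-t_iv_i).
\end{equation}
Define $d_i:=M^{i-1}q_1\cdots q_i$ and $u_i:=\sum_{j\le i}v_j/d_j$. Then the following hold:
\begin{itemize}
 \item[(i)] for $i\le I$, we have $t_{i+1}\le t_i$ and $\|v_i\|_\infty=q_i$, and the support of $w_{i+1}$ is a proper subset of that of $w_i$;
 \item[(ii)] for $i\le I$, we have $0\ne u_i\in\Ccal_H(y)$;
 \item[(iii)] if $w_{I+1}=0$, then $y=\sum_{i\le I}(t_i-t_{i+1})u_i$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By (\ref{eqn:FT}), $t_{i+1}\le t_i$ and $\|v_i\|_\infty\le q_i$. At a coordinate where $w_i$ equals $0$ or $\pm t_i$, the entry of $q_iw_i/t_i-v_i$ is an integer of absolute value less than one, and so it vanishes. This gives the remaining assertions.

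(ii) Induction on $j$ shows that
\begin{equation}\label{eqn:expansion}
 y=\sum_{l\le j}\frac{t_lv_l}{d_l}+\frac{w_{j+1}}{Md_j}.
\end{equation}
Let $a\in\Z^m$ have height at most $H$. If $a^Tv_j=0$ for all $j\le i$, then $a^Tu_i=0$. Otherwise, let $j$ be the first index with $a^Tv_j\ne0$. From (\ref{eqn:expansion}), part (i), and $q_ld_j/d_l\le M^{j-l}$ for $l>j$, we get
\[
 \Big|\frac{d_j}{t_j}a^Ty-a^Tv_j\Big|\le\frac{mH}{M}<1,\qquad
 \big|d_j\,a^Tu_i-a^Tv_j\big|\le mH\sum_{l>j}M^{j-l}<1 .
\]
Since $a^Tv_j$ is a nonzero integer, both $a^Ty$ and $a^Tu_i$ have its sign. Hence $u_i\in\Ccal_H(y)$. Choosing a coordinate vector $a$ with $a^Tv_1\ne0$ shows that $u_i\ne0$.

(iii) This follows from (\ref{eqn:expansion}) by summation by parts.
\end{proof}

The pairs $(q_i,v_i)$ will be supplied by the following result of Lenstra, Lenstra, and Lov\'asz \cite[(1.39)]{LLL}. Given $\alpha\in\Q^m$ and a rational $\varepsilon\in(0,1)$, one can find in polynomial time $v\in\Z^m$ and an integer $q$ such that
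\begin{equation}\label{eqn:LLL}
 1\le q\le2^{m(m+1)/4}\varepsilon^{-m},\qquad\|q\alpha-v\|_\infty\le\varepsilon .
\end{equation}
To apply it, we must read digits of $w_i/t_i$. A continuous device cannot do so near its switching points. The next lemma provides a short list of switching windows such that every $y$ avoids at least one of them.

\begin{lemma}\label{lem:window}
Let $H_1\ge1$ be an integer, $G:=m\cdot m!\,H_1^m$, and $L:=4G^2$. For every $y\in\R^m$, there exists $\nu\in\{1,\ldots,m^2+1\}$ such that the interval $(L^{-\nu},4L^{-\nu})$ contains no ratio $|a^Ty|/|b^Ty|$ with $a,b\in\Z^m$ of height at most $H_1$ and $b^Ty\ne0$.
\end{lemma}

\begin{proof}
We may assume $y\ne0$. Consider the positive numbers $|a^Ty|$ with $a$ of height at most $H_1$. Let $\delta_1$ be the largest, and let $\delta_{j+1}$ be the largest one below $\delta_j/G$, as long as there is one. Write $\delta_j=|a_j^Ty|$. Suppose $\delta_{m+1}$ exists. By Cramer's rule, there is a nontrivial integer relation $\sum_{j\le m+1}c_ja_j=0$ with $|c_j|\le m!\,H_1^m$. The first index $j$ with $c_j\ne0$ is at most $m$, and the relation gives $\delta_j\le G\delta_{j+1}<\delta_j$, a contradiction.

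Thus the positive values lie in at most $m$ intervals $[\delta_j/G,\delta_j]$. Their ratios lie in at most $m^2$ intervals, each of whose endpoints have quotient $G^2$. Points of two different windows $(L^{-\nu},4L^{-\nu})$ differ by a factor greater than $L/4=G^2$. Hence at most $m^2$ windows contain a ratio.
\end{proof}

\subsection{A Piecewise Linear Circuit that Proposes Interpolation Points}

A {\em PL circuit} with input $y$ is a sequence of gates $z_j=\max(\ell_j,\ell_j')$, where $\ell_j,\ell_j'$ are integer linear forms in $y,z_1,\ldots,z_{j-1}$. Such circuits compute minima and $\|\cdot\|_\infty$, but they contain no constants. We therefore store a bit $b\in\{0,1\}$ {\em at scale} $t>0$ as the number $\beta=tb$. Integers are written in two's complement, so $t$ times an integer is a fixed linear form in its bits at scale $t$. Three operations are available:
\begin{itemize}
 \item[(a)] $\min(\beta,\beta')$ and $t-\beta$ are conjunction and negation, so any Boolean circuit can be run at scale $t$;
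 \item[(b)] $\min(\beta,t')$ is the same bit at any scale $t'\in(0,t]$;
 \item[(c)] $\max(-\beta,\min(\beta,r))=br$ for every real $r$ with $|r|\le t$.
\end{itemize}
Recall also that a polynomial-time computation on inputs of bounded length can be converted in polynomial time into a Boolean circuit \cite[Chapter 6]{AB}.

\begin{proposition}\label{prop:circuit}
One can construct in polynomial time a PL circuit whose outputs are numbers $\sigma_k\ge0$ and vectors $\beta_k$ with entries in $\{0,\sigma_k\}$, for $k=1,\ldots,m(m^2+1)$, such that the following hold for every $y\in\R^m$:
\begin{itemize}
 \item[(i)] if $\sigma_k>0$, then $\beta_k/\sigma_k$ encodes an integer vector $e_k\cdot(u_k,\Delta(u_k))$, where $e_k$ is a positive integer and $0\ne u_k\in\Q^m\cap\Ccal_H(y)$;
 \item[(ii)] there exist $\tau_k\in[0,\sigma_k]$ such that $y=\sum_{k:\,\sigma_k>0}\tau_ku_k$.
\end{itemize}
\end{proposition}

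\begin{proof}
Let $H_1:=2^p(2M\bar q)^m$, and let $L$ be as in Lemma~\ref{lem:window}. The circuit consists of $m^2+1$ separate runs, one for each $\theta=L^{-\nu}$. Note that $1/\theta$ is an integer of polynomial length and $\theta\le2^{-p-1}$. Each run has $m$ stages, and each stage produces one output pair. Stage $i$ receives a vector $w_i$, with $w_1=y$, computes $t=t_i=\|w_i\|_\infty$, and proceeds as follows.

\smallskip
{\em Step 1: digits}. Define a comparator $\phi$ and its confidence $\chi$ by
\[
 \phi(r):=\min\big(t,\ \max(r/\theta-2t,\ 0)\big),\qquad
 \chi(r):=\min\big(t,\ \max(2t-r/\theta,\ r/\theta-3t,\ 0)\big).
\]
If $\chi(r)>0$, then $t>0$ and $\phi(r)$ is a bit at scale $t$: either $r<2\theta t$ and $\phi(r)=0$, or $r>3\theta t$ and $\phi(r)=t$. Moreover,
\begin{equation}\label{eqn:confidence}
 r\notin(\theta t,4\theta t)\quad\Longrightarrow\quad\chi(r)=t .
\end{equation}
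For each coordinate $r_0$ of $w_i$, compute
\[
 r_l:=2r_{l-1}+t-2\phi(r_{l-1}),\qquad l=1,\ldots,p .
\]
Let $\sigma_i$ be the minimum of all confidences $\chi(r_{l-1})$ in stages $1,\ldots,i$ of the run. Then $0\le\sigma_i\le t_i$.

We describe the rest of the stage by its behavior when $\sigma_i>0$. The gates are the same for all inputs. If $\sigma_i>0$, then $r_l=2r_{l-1}-\epsilon_lt$, where the sign $\epsilon_l=\pm1$ is stored in the bit $\phi(r_{l-1})$. By induction,
\[
 -t\le r_l\le(1+2^{l+1}\theta)\,t .
\]
Indeed, if $\epsilon_l=1$, then $r_{l-1}>0$ and both bounds follow from the recursion. If $\epsilon_l=-1$, then $-t\le r_l<(1+4\theta)t$. In particular $|r_p|\le2t$. Since $r_0=t\sum_l\epsilon_l2^{-l}+2^{-p}r_p$, the bits encode a vector $\alpha\in\Q^m$ with $\|w_i/t-\alpha\|_\infty\le2^{1-p}$.

\smallskip
{\em Step 2: Boolean computation}. Using (a), apply (\ref{eqn:LLL}) to $\alpha$ with $\varepsilon=1/(2M)$. This yields $q_i\le\bar q$ and $v_i$ such that
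\[
 \|q_iw_i-tv_i\|_\infty\le t\big(\bar q\,2^{1-p}+1/(2M)\big)\le t/M .
\]
Compute $w_{i+1}=M(q_iw_i-tv_i)$. Here $q_iw_i$ is obtained from (c) and the binary expansion of $q_i$, and $tv_i$ is linear in the stored bits. Since $\sigma_1\ge\cdots\ge\sigma_i>0$, induction on the stage shows that (\ref{eqn:FT}) holds in stages $1,\ldots,i$. In particular $t_i\le t_j$ for $j<i$, so (b) brings the bits of all earlier pairs $(q_j,v_j)$ to scale $t_i$. A Boolean circuit now computes the vector $u_i$ of Lemma~\ref{lem:FT}, then $\Delta(u_i)$, and then the product of $(u_i,\Delta(u_i))$ with a positive common denominator. This circuit has polynomial size because $d_i\le(M\bar q)^m$ and $\|u_i\|_\infty\le2$.

\smallskip
{\em Step 3: output}. The stage outputs $\sigma_i$ and, for each output gate $\beta$ of the last Boolean circuit, the number $\min(\sigma_i,\max(\beta,0))$. If $\sigma_i=0$, these numbers vanish, whatever the other gates contain. If $\sigma_i>0$, they are the correct bits at scale $\sigma_i$. Thus (i) follows from Lemma~\ref{lem:FT}(ii).

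\smallskip
To prove (ii), consider the run $\nu$ given by Lemma~\ref{lem:window}, and follow its comparators in order while $t_i>0$. Suppose that all earlier comparators had positive confidence. By (\ref{eqn:FT}), each coordinate of $w_i$, and hence also $t_i$, equals $a^Ty$ for an integer vector $a$ of height at most $(2M\bar q)^{i-1}$. The input of the current comparator has the form $2^lr_0-nt_i$ with $l<p$ and an integer $|n|<2^l$. It is therefore the value at $y$ of an integer form of height at most $H_1$. By the choice of $\nu$ and (\ref{eqn:confidence}), this comparator has confidence $t_i$. Consequently, $\sigma_i=t_i$ in this run until $w_i$ vanishes. By Lemma~\ref{lem:FT}(i), this happens after at most $m$ stages. By Lemma~\ref{lem:FT}(iii), we may take the weights $t_i-t_{i+1}$ for these stages and the weight zero for all others.
\end{proof}

\subsection{The Convex PA Problem}

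The circuit never proposes a wrong point, and it always proposes enough points to represent $y$. The choice of the weights is left to the optimization problem.

\begin{theorem}\label{thm:PA}
One can construct in polynomial time an integer vector $c$ and integer matrices $E,F$ such that, for every $y\in\R^m$, the function
\begin{equation}\label{eqn:PA}
 f(z;y):=c^Tz+\|Ey+Fz\|_1
\end{equation}
has a unique minimizer $z^*(y)$, and the map $\Phi_0$ given by the first $N$ coordinates of $z^*(y)$ $H$-interpolates $\Delta$.
\end{theorem}

\begin{proof}
Introduce a variable $z_j$ for each gate of the circuit in Proposition~\ref{prop:circuit}. The outputs $\sigma_k,\beta_k$ are among these variables. Introduce further a vector $x\in\R^N$, numbers $\mu_k$, and vectors $\pi_k$ of the same length as $\beta_k$. Let $\Omega$ be the integer matrix that maps a bit string to the vector of $\Z^{m+N}$ that it encodes, and let $\mathbf 1$ be the vector of ones. Consider the constraints
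\begin{gather}
 z_j\ge\ell_j,\qquad z_j\ge\ell_j'\qquad\text{for every gate } j,\label{eqn:gates}\\
 0\le\pi_k\le\beta_k,\qquad 0\le\mu_k\mathbf 1-\pi_k\le\sigma_k\mathbf 1-\beta_k\qquad\text{for every }k,\label{eqn:product}\\
 (y,x)=\sum_k\Omega\pi_k .\label{eqn:sum}
\end{gather}
Suppose first that the gate variables have their true values. Then (\ref{eqn:product}) is the usual linearization of a product with a bit. It says that $0\le\mu_k\le\sigma_k$ and $\pi_k=\mu_k\beta_k/\sigma_k$, with $\pi_k=0$ if $\sigma_k=0$. Hence (\ref{eqn:sum}) becomes
\begin{equation}\label{eqn:feasible}
 (y,x)=\sum_{k:\,\sigma_k>0}\mu_ke_k\,\big(u_k,\Delta(u_k)\big).
\end{equation}
By Proposition~\ref{prop:circuit}(ii), the choice $\mu_k=\tau_k/e_k$ is feasible. Thus, for the true gate values, the feasible $(x,\mu,\pi)$ form a nonempty polytope.

Collect all variables in $z$, with $x$ listed first, and write (\ref{eqn:gates})--(\ref{eqn:sum}) as $Cz\ge By$ with integer $B,C$. Define the objectives as follows. The first is $\|By-Cz\|_1-\mathbf 1^TCz$. Up to a term independent of $z$, it is twice the total constraint violation, so its minimizers are the feasible points. Next come the gate variables in the order of the circuit, and then the remaining variables one at a time. If the earlier gates have their true values, then (\ref{eqn:gates}) bounds $z_j$ below by its true value, and this bound is attained at a feasible point. By induction, lexicographic minimization gives all gates their true values. It then selects one point of the above polytope.

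Lemma~\ref{lem:lex} combines these objectives into a function of the form (\ref{eqn:PA}) with the same unique minimizer. Dropping the zero terms in (\ref{eqn:feasible}) gives (\ref{eqn:interp}).
\end{proof}

\subsection{Comparison with Related Results in the Literature}\label{subsect:comparison}

Inverse parametric optimization shows that continuous maps arise as solution maps of convex programs \cite{BDN}, and that continuous PA maps arise from linear programs \cite{HGL}. The size in \cite{HGL} is governed by the number of affine pieces, which is exponential for typical recovery problems. Linear programs of polynomial size can simulate Boolean circuits \cite{DLR,ABTW}, but they are then given the bits of the input. The use of several copies to compensate for a continuous comparator goes back at least to \cite{DGP}.

For real inputs, Hertrich and Loho \cite{HL} studied representations of linear optimization by a difference of two linear programs. The recent paper \cite{VEF} proves that two programs of polynomial size suffice for every polytope that has vertices of polynomial encoding length and admits polynomial-time optimization. Thus the principle that an efficient algorithm can be carried over exactly to real inputs by linear programs appears there. That result concerns the support function, which is already continuous and piecewise linear. In Theorem~\ref{thm:PA}, the map $\Delta$ has no regularity, and different runs of the circuit may return different correct answers. A coordinatewise median of such answers need not be correct. The confidences $\sigma_k$ and the constraints (\ref{eqn:product})--(\ref{eqn:sum}) allow us to combine them without any loss.

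%-------------------------------------------------------------
\section{Universality of Basis Pursuit}\label{sect:BP}

\subsection{Removal of the Linear Term}

The linear term in (\ref{eqn:PA}) carries all the inequality constraints. Without it, a unique minimizer is an odd function of $y$. The following proposition shows that oddness is the only obstruction.

\begin{proposition}\label{prop:odd}
Let $c,E,F$ be integer data such that (\ref{eqn:PA}) has a unique minimizer $z^*(y)$ for every $y\in\R^m$. Let $P$ select the first $N$ coordinates, and let $\Phi_0(y):=Pz^*(y)$. One can construct in polynomial time integer matrices $E',F'$ such that, for every $y$, the function $\zeta\mapsto\|E'y+F'\zeta\|_1$ has a unique minimizer, whose first $N$ coordinates equal $\big(\Phi_0(y)-\Phi_0(-y)\big)/2$.
\end{proposition}

\begin{proof}
The rows of $F$ at which $Ey+Fz^*(y)$ vanishes have full column rank. Otherwise $f(\cdot;y)$ would be affine on a segment with midpoint $z^*(y)$, contrary to uniqueness. By Cramer's rule, we can therefore compute an integer $\Lambda\ge1$ with $|c^Tz^*(y)|\le\Lambda\|y\|_\infty$ for all $y$. For $\rho\in\R$, define
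\[
 f_\rho(z;y):=|c^Tz+\rho|+\|Ey+Fz\|_1 .
\]
If $\rho\ge\Lambda\|y\|_\infty$, then $f_\rho\ge f+\rho$, with equality at $z^*(y)$. Hence $z^*(y)$ is the unique minimizer of $f_\rho(\cdot;y)$. Since $f_{-\rho}(z;y)=f_\rho(-z;-y)$, the unique minimizer of $f_{-\rho}(\cdot;y)$ is then $-z^*(-y)$. It follows that whenever $|\rho|\ge\Lambda\|y\|_\infty$, the minimizers $z^+$ of $f_\rho$ and $z^-$ of $f_{-\rho}$ satisfy
\begin{equation}\label{eqn:pair}
 Pz^++Pz^-=\Phi_0(y)-\Phi_0(-y).
\end{equation}

We need such a number $\rho$ to be linear in $y$. To this end we use $2m-1$ candidates:
\[
 \rho_j:=\Lambda\,m!\,(2m)^{m^2}\sum_{i=1}^mj^{\,i-1}y_i,\qquad j=1,\ldots,2m-1 .
\]
Any $m$ of these sums form $Vy$ for an invertible integer Vandermonde matrix $V$. Its cofactors give $\|y\|_\infty\le m!\,(2m)^{m^2}\|Vy\|_\infty$. Thus at most $m-1$ indices $j$ have $|\rho_j|<\Lambda\|y\|_\infty$.

Let $\zeta=(x,z_1^+,z_1^-,\ldots,z_{2m-1}^+,z_{2m-1}^-)$ with $x\in\R^N$. Minimize the following functions lexicographically:
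\begin{itemize}
 \item[(1)] $\sum_j\big(f_{\rho_j}(z_j^+;y)+f_{-\rho_j}(z_j^-;y)\big)$;
 \item[(2)] the absolute values of the coordinates of the $z_j^\pm$, one at a time;
 \item[(3)] $\sum_j\|2x-Pz_j^+-Pz_j^-\|_1$.
\end{itemize}
Each step minimizes a nonnegative convex PA function over a nonempty polyhedron, so the minimum is attained. The absolute value has a unique minimizer on any nonempty closed interval, so (2) determines all $z_j^\pm$. By (1), the pair $(z_j^+,z_j^-)$ satisfies (\ref{eqn:pair}) for a strict majority of the indices $j$. The unique minimizer of (3) makes $2x$ the coordinatewise median of the $2m-1$ vectors $Pz_j^++Pz_j^-$, and this median is the majority value. None of the objectives has a linear term. Hence the weighted sum in Lemma~\ref{lem:lex} has the form $\|E'y+F'\zeta\|_1$.
\end{proof}

\begin{remark}\label{remark:linfty}\rm
A single instance of linear programming can be reduced to an instance of basis pursuit \cite{Tillmann}. Proposition~\ref{prop:odd} treats all $y\in\R^m$ at once, with data that are linear in $y$. It preserves minimizers, and no such reduction can preserve optimal values. To see this, suppose $\min_z\|Ey+Fz\|_1=\|y\|_\infty$ for all $y$. By duality, $E^T$ maps $\{\lambda\,|\,F^T\lambda=0,\ \|\lambda\|_\infty\le1\}$ onto the unit $\ell_1$-ball. Choose preimages $\lambda^1,\ldots,\lambda^m$ of the coordinate vectors. For every sign vector $a$, the image of $\sum_ia_i\lambda^i$ has $\ell_1$-norm $m$, so $\|\sum_ia_i\lambda^i\|_\infty\ge m$. Hence some row of $[\lambda^1\ \cdots\ \lambda^m]$ equals $\pm a^T$, and $E$ has at least $2^{m-1}$ rows.
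\end{remark}

\subsection{The Main Result}

\begin{theorem}\label{thm:main}
Let $\Delta:\Q^m\to\Q^N$ be a polynomial-time decoder of size $s$, let $h\ge1$, and let $H\ge m!\,h^m$ be an integer. In time polynomial in $s$ and $\log H$, one can construct a matrix $D$ with entries in $\{0,\pm1\}$ and at most three nonzero entries per row such that the following hold:
\begin{itemize}
 \item[(i)] for every $y\in\R^m$, the basis pursuit problem (\ref{eqn:BP}) has a unique solution, whose first $N$ coordinates we denote by $\Phi(y)$;
 \item[(ii)] $\Phi$ $H$-interpolates the odd part $\Delta^\circ(u):=\big(\Delta(u)-\Delta(-u)\big)/2$;
 \item[(iii)] $\Phi$ meets every guarantee of height $h$ that $\Delta$ meets together with its reflection.
\end{itemize}
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:PA} to $\Delta^\circ$, and then Proposition~\ref{prop:odd}. We obtain a function $f_1(\zeta):=\|E'y+F'\zeta\|_1$ with a unique minimizer $\zeta^*(y)$, whose first $N$ coordinates are $\Phi(y):=(\Phi_0(y)-\Phi_0(-y))/2$. Since $\Delta^\circ$ is odd and $\Ccal_H(-y)=-\Ccal_H(y)$, the map $y\mapsto-\Phi_0(-y)$ also $H$-interpolates $\Delta^\circ$. Averaging the two representations (\ref{eqn:interp}) shows that $\Phi$ satisfies (ii).

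Suppose $\Delta$ meets $(\Kcal,\Tcal)$ and its reflection. For $(y,\xi)\in\Kcal$ with $y$ rational, both $(y,\xi,\Delta(y))$ and $(y,\xi,-\Delta(-y))$ lie in $\Tcal$. By convexity, $\Delta^\circ$ meets $(\Kcal,\Tcal)$. Lemma~\ref{lem:transfer} now gives (iii).

It remains to construct $D$. The vector $w$ begins with $\zeta$. It continues with $m$ variables that the first $m$ rows of $D$ set equal to $y_1,\ldots,y_m$. Every further variable is defined by one homogeneous equation: it equals $\pm$ an earlier variable, or the sum or difference of two distinct earlier variables. A variable is doubled by copying it and adding the copy. Using binary expansions, polynomially many such steps produce all entries of $E'y+F'\zeta$. The sum of the absolute values of the variables introduced so far is a function $f_2(\zeta)=\|E''y+F''\zeta\|_1$ with integer data of polynomial length. The unique lexicographic minimizer of $(f_1,f_2)$ is $\zeta^*(y)$. Let $K_0$ be given by Lemma~\ref{lem:lex}, and let $r$ be the least integer with $K:=2^{r+1}-2\ge K_0$.

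For every entry $\lambda$ of $E'y+F'\zeta$, append two copies of each of $\lambda,2\lambda,\ldots,2^{r-1}\lambda$, using equations of the same kind. The feasible vectors $w$ of (\ref{eqn:BP}) now correspond one-to-one to the vectors $\zeta$, and
\[
 \|w\|_1=Kf_1(\zeta)+f_2(\zeta).
\]
By Lemma~\ref{lem:lex}, the only optimal $w$ is the one that begins with $\zeta^*(y)$. This proves (i).
\end{proof}

\begin{remark}\rm
(a) The converse also holds. By polynomial-time linear programming, the restriction of $\Phi$ to $\Q^m$ is a polynomial-time decoder with $D$ as its stored string. Hence a reflection-invariant family of guarantees with $\log h$ polynomial is met by a basis pursuit problem of polynomial size if and only if it is met by a polynomial-time decoder of polynomial size.

(b) Suppose $A\Delta(y)=y$ for all $y\in\Q^m$. Then $A\Phi(y)=y$ by (\ref{eqn:interp}), so the constraint $Ax=y$ may be added to (\ref{eqn:BP}), and $y$ may be replaced by $Ax$ in the other rows. With $w=(x,z)$, the problem becomes
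\[
 \min_x\ g(x)\quad\text{subject to}\quad Ax=y,\qquad\text{where}\quad g(x):=\|x\|_1+\min\{\|z\|_1\,|\,B_1x+B_2z=0\}
\]
for matrices $B_1,B_2$ of polynomial size. Here $g$ is a polyhedral norm on $\R^N$, so this is a basis pursuit-like problem in the sense of \cite{MS}.
\end{remark}

Nonnegativity and monotonicity constraints are not sign-symmetric, and box constraints are not conic. One additional entry in the data vector covers them.

\begin{corollary}\label{coro:asym}
Let $\Delta$ be a polynomial-time decoder of size $s$, and let $H\ge1$ be an integer. In each case below, one can construct in time polynomial in $s$ and $\log H$ a basis pursuit problem with a unique solution for every $y$, whose first $N$ coordinates $\Phi(y)$ have the stated property.
\begin{itemize}
 \item[(i)] With right-hand side $(y,\|y\|_\infty,0)$, the map $\Phi$ $H$-interpolates $\Delta$. Hence, if $H\ge m!\,h^m$, it meets every guarantee of height $h$ that $\Delta$ meets.
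 \item[(ii)] With right-hand side $(y,1,0)$ and $\|y\|_\infty\le H$, the point $(y,\Phi(y))$ is a convex combination of points $(u,\Delta(u))$, where each $u\in\Q^m$ satisfies all inequalities $a^Tu\ge a_0$ with $(a,a_0)\in\Z^{m+1}$ of height at most $H$ that $y$ satisfies.
\end{itemize}
\end{corollary}

\begin{proof}
Increasing $H$ only shrinks the cells, so Theorem~\ref{thm:main}(ii) is available for every $H$. Apply it in dimension $m+1$ to an odd decoder $\widetilde\Delta$ with $\widetilde\Delta(u,0)=0$.

For (i), let $\widetilde\Delta(u,\rho)=\sgn(\rho)\Delta(\sgn(\rho)u)$ for $\rho\ne0$. A nonzero $(u,\rho)$ in the cell of $(y,\|y\|_\infty)$ satisfies $u\in\Ccal_H(y)$ and $\rho=\|u\|_\infty>0$. Thus $\widetilde\Delta(u,\rho)=\Delta(u)$.

For (ii), let $\widetilde\Delta(u,\rho)=\rho\Delta(u/\rho)$ for $\rho\ne0$. A nonzero $(u_i,\rho_i)$ in the cell of $(y,1)$ satisfies $\|u_i\|_\infty\le H\rho_i$, so $\rho_i>0$. The points $u_i/\rho_i$ with the weights $\tau_i\rho_i$ give the required convex combination.
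\end{proof}

%-------------------------------------------------------------
\section{Applications to Recovery Problems: Examples and Comparison with Related Results}\label{sect:applications}

We call a map $\Phi$ as in Theorem~\ref{thm:main}(i) a {\em basis pursuit decoder}, and we measure its size by the dimensions of $D$. The measurement matrix $A$ has integer entries and is part of the stored string of $\Delta$. Rational matrices reduce to this case by scaling.

\subsection{Stable Recovery under Polyhedral Models}\label{subsect:stable}

Let $\Sigma=-\Sigma\subseteq\R^N$ be a finite union of cones generated by integer vectors of height at most $h$. Let $\|\cdot\|$ be any norm on $\R^N$. Let $\|\cdot\|_a$ on $\R^N$ and $\|\cdot\|_b$ on $\R^m$ be norms lying between $h^{-1}\|\cdot\|_\infty$ and $h\|\cdot\|_\infty$, and let $\dist_a$ denote distance in $\|\cdot\|_a$.

\begin{corollary}\label{coro:stable}
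Suppose that a polynomial-time decoder $\Delta$ of size $s$ satisfies
\begin{equation}\label{eqn:stable}
 \|\Delta(Ax+e)-x\|\le C_1\dist_a(x,\Sigma)+C_2\|e\|_b
\end{equation}
whenever $Ax+e$ is rational, where $C_1,C_2\ge0$. For every $\varepsilon\in(0,1)$, there is a basis pursuit decoder of size polynomial in $s$, $\log h$, and $\log(1/\varepsilon)$ that satisfies (\ref{eqn:stable}) for all $x\in\R^N$ and $e\in\R^m$, with the constants $(1+\varepsilon)C_1$ and $(1+\varepsilon)C_2$. If $\|\cdot\|_a$ and $\|\cdot\|_b$ are $\ell_1$- or $\ell_\infty$-norms, the constants are unchanged. The same holds if $x$ is restricted to $\Sigma$ in both the hypothesis and the conclusion.
\end{corollary}

\begin{proof}
Let $R:=\lceil h^2/\varepsilon\rceil$, and let $\cone\{v_j\}$ be one of the cones forming $\Sigma$. The hidden vector is $\xi=(x,\omega)$, where $\omega$ is an error budget. Let $\Kcal$ be generated by
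\[
 (Av_j,\ v_j,\ 0),\qquad(A\gamma,\ \gamma,\ C_1\|\gamma\|_a),\qquad(\gamma',\ 0,\ C_2\|\gamma'\|_b),
\]
where $\gamma\in\Z^N$ and $\gamma'\in\Z^m$ range over all vectors of height at most $R$. Let $\Tcal:=\{(y,x,\omega,\hat x)\,|\,\|\hat x-x\|\le\omega\}$. The logarithm of the height of this guarantee is polynomial. By (\ref{eqn:stable}), the triangle inequality, and $\Sigma=-\Sigma$, the decoder $\Delta$ meets the guarantee and its reflection. By Theorem~\ref{thm:main}, a single basis pursuit decoder meets it for all the cones forming $\Sigma$.

A vector $v$ with $\|v\|_\infty=R$ is a convex combination of integer vectors $\gamma$ of height at most $R$ with $\|\gamma-v\|_\infty\le1$. These satisfy $\|\gamma\|_a\le\|v\|_a+h\le(1+\varepsilon)\|v\|_a$. By scaling, every $v$ equals $\sum\lambda_\gamma\gamma$ with $\lambda_\gamma\ge0$ and $\sum\lambda_\gamma\|\gamma\|_a\le(1+\varepsilon)\|v\|_a$, and likewise for $\|\cdot\|_b$. For the $\ell_1$- and $\ell_\infty$-norms, the vertices of the unit ball give such a representation with no loss. Apply this to $e$ and to $x-x_0$, where $x_0$ is a nearest point of $\Sigma$. For the cone containing $x_0$, we find $(Ax+e,x,\omega)\in\Kcal$ with $\omega$ at most the claimed bound. For the last assertion, omit the second family of generators.
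\end{proof}

For example, let $\Sigma$ be the set of $k$-sparse vectors and $A=(j^{\,i-1})\in\Z^{2k\times N}$. Prony's method (cf.\ \cite[Section 2.2]{FR}) recovers $\Sigma$ from rational data by solving linear systems, so Theorem~\ref{thm:main} yields a basis pursuit decoder of polynomial size that recovers all of $\Sigma$. The $k\log(N/k)$ lower bound for $\ell_1$ minimization therefore does not survive zero padding.

\subsection{Piecewise Constant and Tree-Sparse Signals}

We next transfer the guarantees of model-based compressed sensing \cite{BCDH,Blumensath}. The iteration below and its contraction estimate are due to Blumensath \cite{Blumensath}. We repeat the argument because an exact bound is needed after finitely many steps.

\begin{corollary}\label{coro:model}
Let $\Sigma\subseteq\R^N$ be a union of $J$ subspaces of dimension at most $d$, each spanned by integer vectors of polynomial encoding length. Suppose a Euclidean nearest point $\Pi(v)\in\Sigma$ is computable in polynomial time for $v\in\Q^N$. Let $A\in\{\pm1\}^{m\times N}$ have independent uniform entries, with $C(d+\log J)\le m\le N$. With probability at least $1-2e^{-cm}$, there is a basis pursuit decoder of size polynomial in $N$ such that
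\[
 \|\Phi(Ax+e)-x\|_2\le\frac{7}{\sqrt m}\,\|e\|_2\qquad\text{for all }x\in\Sigma,\ e\in\R^m .
\]
Here $C,c>0$ are absolute constants.
\end{corollary}

\begin{proof}
On a fixed subspace of dimension at most $3d$, the estimate $\big|\|Av\|_2^2/m-\|v\|_2^2\big|\le\|v\|_2^2/4$ holds for all $v$ except with probability $2e^{C'd-c'm}$, for absolute constants $C',c'>0$ \cite{BDDW}. By a union bound, we may assume that it holds on every sum of three of the subspaces.

For rational $y=Ax+e$, let $x^0=0$ and $x^{i+1}=\Pi(b^i)$, where $b^i:=x^i+A^T(y-Ax^i)/m$. From $\|x^{i+1}-b^i\|_2\le\|x-b^i\|_2$ we obtain
\[
 \|x^{i+1}-x\|_2^2\le2\big\langle x^{i+1}-x,\ (I-A^TA/m)(x^i-x)+A^Te/m\big\rangle .
\]
Hence $\|x^{i+1}-x\|_2\le\frac12\|x^i-x\|_2+\sqrt{5/m}\,\|e\|_2$. Since $\sqrt m\|x\|_2\le2(\|y\|_2+\|e\|_2)$, this gives
\begin{equation}\label{eqn:iterate}
 \sqrt m\,\|x^i-x\|_2\le2^{1-i}\|y\|_2+5\|e\|_2,\qquad i\ge2 .
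\end{equation}
Each step applies a rational affine map of polynomial encoding length, so polynomially many steps take polynomial time.

Let $n$ be the sum of $N$ and the encoding length of $y$. If $y\notin A\Sigma$, its squared distance to $A\Sigma$ is a positive rational number of length polynomial in $n$, and it is at most $\|e\|_2^2$. After polynomially many steps, the right side of (\ref{eqn:iterate}) is thus at most $6\|e\|_2$. If $y=A\bar x$ with $\bar x\in\Sigma$, then $\bar x$ is rational of length polynomial in $n$. By (\ref{eqn:iterate}) applied to $\bar x$, continued fraction rounding of $x^i$ finds $\bar x$ after polynomially many steps. In this case $\sqrt m\|\bar x-x\|_2\le2\|e\|_2$.

Let $\Delta$ return the rounded vector if it lies in $\Sigma$ and reproduces $y$, and return $x^i$ otherwise. Then $\Delta$ satisfies the claimed bound with the constant $6$, and Corollary~\ref{coro:stable} completes the proof.
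\end{proof}

Signals with at most $k$ jumps, where $1\le k<N$, have $d=k+1$ and $J=\binom{N-1}{k}$, and $\Pi$ is computed by dynamic programming over the last jump. Hence $O(k\log(eN/k))$ sign measurements suffice for uniform stable recovery by $\ell_1$ minimization. This is the model behind the fused penalties in \cite[Section 5.3]{MS}, and the bound should be compared with the $\sqrt{kN}$ barrier for total variation \cite{CX}. Signals supported on a rooted subtree with $k$ nodes of a binary tree have $d=k$ and $J\le4^k$, and $\Pi$ is computable in polynomial time \cite{CT}. For them, $O(k)$ sign measurements suffice.

\subsection{Estimation from Random Data}

Some estimators, such as message passing algorithms, are accurate only with high probability. Their outputs can be reproduced exactly on most data.

\begin{corollary}\label{coro:random}
Let $b<b'$ and $R$ be positive integers. Suppose a polynomial-time decoder $\Delta$ of size $s$ depends on $y$ only through $\lfloor2^by\rfloor$, and extend it to $\R^m$ accordingly. There is a basis pursuit problem with right-hand side $(y,1,0)$, of size polynomial in $s$, $b'$, and $\log R$, such that $\Phi(y)=\Delta(y)$ for every $y\in[-R,R]^m$ whose coordinates have distance more than $2^{-b'}$ from $2^{-b}\Z$.
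\end{corollary}

\begin{proof}
Use Corollary~\ref{coro:asym}(ii) with $H=2^{b'}R$. Each point $u$ in the convex combination lies in a closed cube of the grid $2^{-b'}\Z^m$ that contains $y$. Hence $\lfloor2^bu\rfloor=\lfloor2^by\rfloor$.
\end{proof}

If the coordinates of $y$ have densities bounded by $\varrho$, the exceptional subset of $[-R,R]^m$ has probability at most $6m\varrho R\,2^{b-b'}$. This is consistent with the barriers in \cite{CM}, which concern least squares with a convex penalty chosen independently of the design matrix.

\subsection{The Role of Auxiliary Variables}

The last example shows that the results fail for functions given directly on $\R^N$, either by the max-formulation or in the form $\|Ex\|_1$ used in \cite{MS}.

\begin{example}\rm
Let $N=3$, let $A$ select the first two coordinates, and put $v_j=(1,j,j^2)$. Let $\Sigma$ be the union of the cones $\pm\cone\{v_j,v_{j+1}\}$ for $0\le j<2^n$. The quotient $y_2/y_1$ locates the cone, so Theorem~\ref{thm:main} gives a basis pursuit decoder for $\Sigma$ of size polynomial in $n$.

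Now suppose that minimizing $\|Ex\|_1$ subject to $Ax=y$ recovers $\Sigma$. At every $x\in\Sigma$, uniqueness forces a row of $E$ with nonzero third entry to vanish. A two-dimensional cone covered by finitely many planes lies in one of them, and our cones span $2^n$ distinct planes. Hence $E$ has at least $2^n$ rows. Likewise, if a maximum of $\ell$ affine functions recovers $\Sigma$, then two of them with different slopes agree at each point of $\Sigma$, and so $\binom\ell2\ge2^n$.
\end{example}

%-------------------------------------------------------------
\section{Conclusions}\label{sect:conclusion}

For polyhedral recovery guarantees of polynomial bit length, basis pursuit with auxiliary variables has exactly the power of polynomial-time decoding, and its solution can be made unique for every measurement vector. A superpolynomial lower bound on the size of such problems would therefore rule out all polynomial-time decoders.

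These results concern expressive power and do not provide a practical method. The polynomials have high degree, and the auxiliary variables range over exponentially different magnitudes. The exact statements also require a rational measurement matrix and a polyhedral model. It remains open which decoders can be matched by well-conditioned $\ell_1$ minimization problems.

%-------------------------------------------------------------
\end{document}
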